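# DOMINATED UNIFORM DONSKER CLASSES, QUADRATIC VARIATION AND LINEAR ORDERS

Claude

*Autonomous unpublished manuscript*

A Donsker class for a law $\lambda$ is called dominated if every law is the image of $\lambda$ under a map which takes the class into itself by composition. On the line, classes of bounded $p$-variation, $p<2$, are dominated by way of the quantile transformation. Converses are proved on arbitrary sample spaces. For any dominated class, each finite set can be enumerated so that the sums of squares of consecutive increments are bounded, uniformly over the functions and the finite sets. The exponent 2 cannot be lowered. A countable class of sets is the inverse image of part of a dominated class if and only if, for some linear order, its members are unions of boundedly many intervals. No dominated class contains the quadrants in the plane, or the two coordinate functions on a square, or a certain class of sets of Vapnik–Červonenkis dimension 1.

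*AMS subject classifications.* Primary 60F17; secondary 26A45, 05D40, 62G30.

*Key words and phrases.* Quantile transformation, $p$-variation, shattering, spanning trees, crossing number.

**1. Introduction.** Limit theorems for empirical distribution functions are often proved for the uniform law and then carried over to other laws by the quantile transformation. Dudley (1992), Section 2, gave an abstract form of this reduction. Let $\mathscr F$ be a class of real measurable functions on a measurable space $(X,\mathscr A)$. Then $\mathscr F$ is a *dominated uniform Donsker class*, or briefly is *dominated*, if

(i) $\mathscr F$ is a Donsker class for some law $\lambda$ on $\mathscr A$, and

(ii) every law $P$ on $\mathscr A$ equals $\lambda\circ\tau_P^{-1}$ for some measurable $\tau_P\colon X\to X$ such that $f\circ\tau_P\in\mathscr F$ for all $f\in\mathscr F$.

The empirical processes for all laws can then be read off from the one for $\lambda$. For a function $f$ on a linearly ordered set let $v(f,p)$ be its $p$-variation, the supremum of $\sum_i|f(x_i)-f(x_{i-1})|^p$ over finite increasing sequences. Dudley's Theorem 2.2 says that
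$$\mathscr F_{p,M}:=\{f\colon\mathbb R\to\mathbb R,\ v(f,p)\le M\}$$
is dominated for $0<p<2$ and $M<\infty$.

The definition mentions neither an order nor a dimension. Classes which are uniform Donsker in the sense of Giné and Zinn (1991) are plentiful in every dimension. So are substitutes for the quantile transformation [e.g., Rosenblatt (1952) and Chernozhukov, Galichon, Hallin and Henry (2017)]. One may enlarge a given class, and $\tau_P$ need not depend on $P$ in any regular way. It is natural to ask, then, which uniform Donsker classes can be made part of a dominated one.

Let us also allow a change of sample space. A class $\mathscr G$ on $X$ will be called *induced* by a class $\mathscr F$ on another measurable space $X'$ if there is a measurable $\varphi\colon X\to X'$ such that each $g\in\mathscr G$ equals $f\circ\varphi$ for some $f\in\mathscr F$. Subclasses are a special case. Sets are identified with their indicator functions.

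It will be shown that both the order and the exponent 2 in Dudley's theorem are forced by the definition. If $\mathscr F$ is dominated, every finite subset of $X$ has an enumeration $x_0,\dots,x_n$ such that
$$\sum_{i=1}^n\bigl(f(x_i)-f(x_{i-1})\bigr)^2\le C\qquad\text{for all }f\in\mathscr F,\tag{1.1}$$
where $C$ depends only on $\mathscr F$. Moreover, the small increments contribute uniformly little to the sum (Theorem 4.1), and no rate for this holds for all dominated classes (Proposition 4.3).

For countable classes of sets the answer is complete (Theorem 5.1). Such a class is induced by a dominated class if and only if its members are unions of boundedly many intervals for some linear order of $X$. In that case it is already induced by some $\mathscr F_{1,M}$. The order is a necessary condition for uncountable classes as well, and it fails in very simple cases.

PROPOSITION 1.1. *For neither of the following classes is there a linear order in which all the sets are unions of boundedly many intervals:*

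(a) *the half-planes $\{x_1\le t\}$ and $\{x_2\le t\}$, $t\in\mathbb R$, in $\mathbb R^2$;*

(b) *the sets $C_x:=\{y: y\text{ is an initial segment of }x\}$, in the space of finite sequences of positive integers.*

PROOF. (a) In any enumeration of an $n\times n$ grid, each of the $n^2-1$ steps enters or leaves one of $2(n-1)$ half-planes. So one half-plane is entered or left at least $(n+1)/2$ times.

(b) Enumerate the sequences of length at most $k$ with terms at most $2k+1$. Let $v_0$ be the empty sequence. For $i<k$ choose $v_{i+1}$ among the $2k+1$ one-term extensions of $v_i$, so that it is adjacent in the enumeration to none of $v_0,\dots,v_i$. Then $C_{v_k}$ is not a union of $k$ intervals. □

Thus no choice of maps $\tau_P$ gives domination for quadrants or half-planes, and a union of two dominated classes need not be induced by a dominated class. The class in (b) has Vapnik–Červonenkis (VC) dimension 1.

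I know of no earlier necessary conditions for domination beyond those for the uniform Donsker property, on which see Giné and Zinn (1991) and Talagrand (2003). The closest work is combinatorial. Welzl (1988) and Chazelle and Welzl (1989) constructed enumerations which each set of a VC class crosses few times. Bonnet, Duron, Sylvester and Zamaraev (2024) showed by counting that hereditary small classes of graphs have neighborhood complexity $O(n\log n)$, and then applied Welzl's method. Lemmas 2.3 and 2.5 below follow the same pattern and give a bound $O(\log^3n)$ on the number of crossings. Bounds on shatter functions alone cannot remove the logarithms, even when they are linear [Crespelle and Gambette (2014); see Dreier and Kuske (2026)]. The main step here is to remove them by using domination a second time.

For general real-valued classes, the enumeration in (1.1) may depend on the finite set, and only consecutive increments are controlled. The full seminorm $v(f,2)^{1/2}$ on $n$ points is bounded here with the loss of a factor $\log n$ (Corollary 4.2). This paper does not decide whether every dominated class has bounded $p$-variation, $p>2$, for a single order of $X$.

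Section 2 treats the finitely valued functions in a dominated class. Section 3 proves the main combinatorial fact, that the increments along some spanning tree can be switched on and off independently. Section 4 applies it to real-valued functions and Section 5 to sets.

**2. Finitely valued functions in a dominated class.** In this section and the next, $\mathscr F$ is a dominated class with $\lambda$ and $\tau_P$ as above. Only finitely supported laws $P$ will be used. Let $G_P$ be the centered Gaussian process with covariance $\operatorname{Cov}_P(f,g)$, and let $\rho_P(f,g):=\operatorname{Var}_P(f-g)^{1/2}$.

Since $\mathscr F$ is a Donsker class for $\lambda$, it is totally bounded for $\rho_\lambda$, and $G_\lambda$ has a version with bounded, uniformly continuous sample functions. Put
$$\Gamma:=E\sup_{f\in\mathscr F}G_\lambda(f),\qquad \omega(\delta):=E\sup\{G_\lambda(f)-G_\lambda(g):f,g\in\mathscr F,\ \rho_\lambda(f,g)\le\delta\}.$$
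Let $K(\delta)$ be the largest number of members of $\mathscr F$ at mutual $\rho_\lambda$ distances greater than $\delta$. These quantities are finite, and $\omega(\delta)\to0$ as $\delta\downarrow0$. The process $f\mapsto G_\lambda(f\circ\tau_P)$ has the distributions of $G_P$, so $\Gamma$, $\omega$ and $K$ also bound the corresponding quantities for every $P$. For $u>0$ let
$$\theta(u):=8\pi\min\Bigl(\Gamma,\ \inf_{\delta>0}\bigl[\omega(\delta)+u\sqrt{\log K(\delta)}\bigr]\Bigr)^2.$$
Then $\theta$ is nondecreasing, $\theta\le8\pi\Gamma^2$ and $\theta(0+)=0$.

LEMMA 2.1. *Let $y_i,y_i'$, $i=1,\dots,k$, be points of $X$, not necessarily distinct. Let $c_i$ and $a_i$ be real numbers with $|a_i|\le u$. Suppose that for each $I\subset\{1,\dots,k\}$ there is an $f_I\in\mathscr F$ with*
$$f_I(y_i')-f_I(y_i)=c_i+a_i1_I(i),\qquad i=1,\dots,k.$$
*Then $\sum_ia_i^2\le\theta(u)$.*

PROOF. We can assume $\alpha^2:=\sum_ia_i^2>0$, with $\alpha>0$. Let $q_i:=a_i^2/\alpha^2$ and $P:=\sum_iq_i(\delta_{y_i}+\delta_{y_i'})/2$. For i.i.d. standard normal $\xi_i$ put
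$$Z(f):=\tfrac12\sum_i q_i^{1/2}\xi_i\bigl(f(y_i')-f(y_i)\bigr).$$
Computing $\operatorname{Cov}_P$ by conditioning on $i$ shows that $G_P$ is distributed as the sum of $Z$ and an independent centered Gaussian process. So by Jensen's inequality,
$$\alpha/\sqrt{8\pi}=\tfrac12\sum_iq_i^{1/2}|a_i|\,E\xi_i^+=E\max_IZ(f_I)\le\Gamma.$$

Next, at most $K(\delta)$ of the $f_I$ suffice to approximate all of them within $\delta$ for $\rho_P$. Each $Z(f_I)-Z(f_\varnothing)$ has variance at most $u^2/4$. Jensen's inequality, applied to the approximation errors, and the usual bound for the maximum of $K(\delta)$ normal variables give
$$E\max_IZ(f_I)\le\omega(\delta)+\tfrac u2\sqrt{2\log K(\delta)}.\qquad\square$$

For finite sets $V\subset\mathbb R$ and $Y\subset X$, let $\mathscr F_V(Y)$ be the set of restrictions to $Y$ of those $f\in\mathscr F$ for which $f(Y)\subset V$. In the rest of this section, constants depend only on $\mathscr F$ and $V$.

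LEMMA 2.2. *There is an integer $d\ge1$ such that $|\mathscr F_V(Y)|\le n^d$ whenever $|Y|\le n$ and $n\ge2$.*

PROOF. We can assume $|V|\ge2$. Let $\gamma$ be the least distance between points of $V$. A set is *shattered* in Natarajan's sense if two distinct values can be prescribed at each of its points so that every selection from these values is realized by a function in the class.

Suppose $\mathscr F_V(Y)$ shatters $\{y_0,\dots,y_k\}$. Fix the value at $y_0$ and apply Lemma 2.1 to the pairs $y_0,y_i$. This gives $k\gamma^2\le8\pi\Gamma^2$. Now if a subset of $V^Y$ shatters no set of more than $d_0$ points, it has at most $(|Y||V|^2)^{d_0}$ members [Natarajan (1989); Shalev-Shwartz and Ben-David (2014), Lemma 29.4]. □

LEMMA 2.3. *There is a $C_1$ such that for any $m\ge2$ and $f_1,\dots,f_m\in\mathscr F$, the range of $(f_1,\dots,f_m)$ contains at most $C_1m\log m$ points of $V^m$.*

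PROOF. Let $R$ be the set of these points and suppose $k:=|R|\ge2$. For each nonempty $B\subset R$ take a finitely supported law $P$ on $X$ whose image is uniform on $B$, and let $g_B:=(f_1,\dots,f_m)\circ\tau_P$. The coordinates of $g_B$ belong to $\mathscr F$, and $g_B$ is uniformly distributed on $B$ under $\lambda$.

Let $Y$ consist of $2k^2$ independent observations from $\lambda$. Almost surely $g_B(Y)\subset B$ for all $B$. The probability that one of these inclusions is strict is at most $k2^ke^{-2k}<1$. So we can fix $Y$ with $g_B(Y)=B$ for all $B$. The restrictions of the $g_B$ to $Y$ are then distinct, and Lemma 2.2 gives $2^k-1\le(2k^2)^{dm}$. Thus $k\le Cm\log k$ for a constant $C$, which implies the result. □

Trees will be converted into enumerations by the following known fact [cf. Sekanina (1960)].

LEMMA 2.4. *The vertices of a finite tree can be enumerated so that the paths joining consecutive vertices have at most three edges each, and no edge is on more than two of these paths.*

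PROOF. Make a depth-first tour from a root, traversing each edge twice. List a vertex of even depth at its first visit, and one of odd depth at its last visit. A visit at odd depth is either a last visit or is followed by a first visit at even depth. So at most three steps separate successive listings. □

The next proof uses the reweighting method of Welzl (1988).

LEMMA 2.5. *Any $n\ge2$ points of $X$, with repetitions allowed, can be put in an order along which every $f\in\mathscr F$ that maps all of them into $V$ changes value at most $C_2\log^3n$ times.*

PROOF. Let the points be $y_1,\dots,y_n$, forming a set $Y$. Take $C>\max(6,4C_1)$ and put $\delta_k:=C(\log k)^2/k$. We claim that for any probability on $\mathscr F_V(Y)$, among any $k\ge2$ indices there are two, $i$ and $j$, such that $f(y_i)\ne f(y_j)$ has probability at most $\delta_k$.

If not, then $\delta_k<1$. Draw $m:=\lceil2(\log k)/\delta_k\rceil$ functions independently, noting that $2\le m\le4k/(C\log k)\le k$. A given pair of indices is separated by none of the functions with probability at most $k^{-2}$. So some choice of functions separates all pairs. Lemma 2.3 then gives $k\le C_1m\log m\le4C_1k/C<k$. This contradiction proves the claim.

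Now give each member of $\mathscr F_V(Y)$ weight 1. For $k=n,\dots,2$, apply the claim to the normalized weights and the $k$ indices that remain. Join the resulting two indices by an edge, discard one of them, and double the weight of each function that separates them. The edges form a spanning tree. The final total weight is at most $n^d\prod_k(1+\delta_k)$, while a function which changes across $c$ edges has weight $2^c$. So $c=O(\log^3n)$, and Lemma 2.4 applies. □

**3. Shattering the increments along a spanning tree.** The following will be proved.

THEOREM 3.1. *Let $\mathscr F$ be dominated, let $\mathbf f=(f_1,\dots,f_r)\in\mathscr F^r$, and let $S$ be a nonempty finite subset of $\mathbf f(X)\subset\mathbb R^r$. Then there are a tree with vertex set $S$ and edges $e=(a_e,b_e)$, and points $y_e,y_e'\in X$, with the following property. For every set $I$ of edges there is a $\mathbf g\in\mathscr F^r$ such that, for all edges $e$,*
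$$\mathbf g(y_e')-\mathbf g(y_e)=(b_e-a_e)1_I(e).$$

For the quantile transformation one can see why this holds. The quantile function of a law on an ordered set of $N$ points has $N-1$ jumps, and they can be moved independently by varying the law. In general, Lemma 2.5 will let us treat the functions $\mathbf f\circ\tau_P$ as step functions with few jumps. Among these jumps we must find some which move independently and also connect $S$. They will be found by an exchange procedure like those used for matroids, with information in place of rank. The jumps may have to be observed at different resolutions.

Let $N:=|S|$, where we can assume $N\ge2$, and let $D:=N-1$. Let $V$ be the set of all coordinates of points of $S$, and take $d$ from Lemma 2.2. Fix the constants
$$c:=dr+2,\qquad B:=Dc+1,\qquad \kappa:=DB+D.$$
The integer $H$ will be large in terms of these and of $\mathscr F$ and $V$. Put $\ell:=H^{1/2}$, $L:=H^4$ and $n:=2^{3H}$.

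Let $\mathscr Q$ be the set of laws on $S$ whose masses are multiples of $2^{-H}$, and let $\mu$ be the uniform distribution on $\mathscr Q$. For each $Q\in\mathscr Q$ choose a finitely supported $P$ with $P\circ\mathbf f^{-1}=Q$, and put $\mathbf g_Q:=\mathbf f\circ\tau_P$. Then $\mathbf g_Q\in\mathscr F^r$, and it has law $Q$ under $\lambda$.

Take $n$ independent observations $y_0,\dots,y_{n-1}$ from $\lambda$, and let $w_Q(i):=\mathbf g_Q(y_i)$. Almost surely all the $w_Q$ have values in $S$. For $A\subset S$, the fraction of indices with $w_Q(i)\in A$ is within $2^{-H}$ of $Q(A)$, except with probability at most $2\exp(-2^{H+1})$, by Hoeffding's inequality. There are at most $2^N(2^H+1)^N$ pairs $(Q,A)$. So for large $H$ we can fix the observations so that all these statements hold. By Lemma 2.5 we can renumber them so that each $w_Q$ changes value at most $L$ times.

For $m=0,\dots,H$, the *grid of level $m$* consists of the indices $in2^{-m}$, $0\le i<2^m$. It divides the indices into $2^m$ equal blocks, and $w_Q$ is nonconstant on at most $L$ of them. Therefore
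$$\bigl|\,Q(A)-2^{-m}|\{i\text{ in the grid of level }m:w_Q(i)\in A\}|\,\bigr|\le(L+1)2^{-m}.\tag{3.1}$$

Three kinds of *features* will be defined, each with a level $m$.

A *site* is a pair $\sigma=(i,i')$ of consecutive indices in the grid of level $m$. We say $Q$ *has* this site if $w_Q(i)\ne w_Q(i')$. There are no sites of level 0.

A *jump* is a triple $j=(\sigma,a,b)$, where $\sigma=\sigma(j)=(i,i')$ is a site and $a\ne b$ are in $S$. We say $Q$ has this jump if $w_Q(i)=a$ and $w_Q(i')=b$. The level of $j$ is written $m(j)$, and its *edge* is $(a,b)$. It *crosses* $A\subset S$ if exactly one of $a,b$ is in $A$.

A *mark* is a triple $z=(A,m,k)$ with $A\subset S$ and $k$ an integer. We say $Q$ has this mark if $\lfloor2^mQ(A)\rfloor=k$. So $Q$ has exactly one mark at each $(A,m)$.

Each $Q$ has at most $\Lambda:=(2L+2^N)(H+1)$ features. For a set $I$ of features, let $[I]$ be the set of all $Q\in\mathscr Q$ which have every member of $I$. When the sets involved are nonempty, put
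$$\iota(I):=-\log_2\mu[I],\qquad\iota(z\mid I):=\iota(I\cup\{z\})-\iota(I)\ge0.$$

LEMMA 3.2. *There is a constant $C$ such that for all large $H$, with $s:=C\log H$, some $Q\in\mathscr Q$ has the following properties. Here $I$ and $I'$ are any sets of at most $\kappa$ features of $Q$.*

(a) *If $I\subset I'$ and $z$ is a feature of $Q$, then $\iota(z\mid I')\le\iota(z\mid I)+s$.*

(b) *If $I$ consists of jumps, then $\iota(I)\le\sum_{j\in I}m(j)+s$.*

(c) *If $j$ is a jump of $Q$, then $\iota(j\mid I)\le\iota(\sigma(j)\mid I)+s$.*

(d) *If the mark $z$ of $Q$ at $(A,m)$ satisfies $\iota(z\mid I)>c\ell$, then $Q$ has a jump $j$ of level $m$ which crosses $A$ and satisfies $\iota(j\mid I)>\ell$.*

(e) *If $z_i$ is the mark of $Q$ at $(A_i,m_i)$, $i=1,\dots,k$, and the functions $1,1_{A_1},\dots,1_{A_k}$ on $S$ are linearly independent, then $\iota(\{z_1,\dots,z_k\})\ge\sum_im_i-s$.*

PROOF. Part (e) holds for every $Q$. Complete the given functions to a basis of $\mathbb R^S$ by $D-k$ indicators of single points. A law is determined by the integrals of the basis functions, and the mark $z_i$ leaves at most $2^{H-m_i}$ possible values for the mass of $A_i$. So at most $(2^H+1)^D2^{-\sum m_i}$ members of $\mathscr Q$ have all the marks. On the other hand $|\mathscr Q|=\binom{2^H+D}{D}\ge(2^H+1)^D/D!$. Thus (e) holds if $s\ge\log_2D!$.

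To prepare for (d), fix $A$, $m$ and a set $I$ with $[I]\ne\varnothing$. Call a jump *likely* if its conditional $\mu$-probability given $[I]$ is at least $2^{-\ell}$. There are at most $\Lambda2^\ell$ likely jumps. Consider those $Q'\in\mathscr Q$ all of whose jumps of level $m$ crossing $A$ are likely. Let $Z(I,A,m)$ be the set of their marks at $(A,m)$.

For such a $Q'$, the function $1_A\circ w_{Q'}$ on the grid of level $m$ can change only at the sites of likely jumps. So it is determined by the values of $w_{Q'}$ at 0 and at the endpoints of those sites. By Lemma 2.2 there are at most $(2\Lambda2^\ell+1)^{dr}$ possibilities for these values. By (3.1), each leaves at most $2L+4$ possibilities for the mark. Since $L$ and $\Lambda$ are polynomials in $H$, we get for large $H$
$$|Z(I,A,m)|\le2^{(c-1)\ell}.\tag{3.2}$$

Now define four functions of $Q$:
$$\begin{aligned}
W_a&:=\sum_{I\subset I',\,z}2^{\iota(z\mid I')-\iota(z\mid I)},&
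W_b&:=\sum_{I\text{ of jumps}}2^{\iota(I)-\sum_{j\in I}m(j)},\\
W_c&:=\sum_{I,\,j}2^{\iota(j\mid I)-\iota(\sigma(j)\mid I)},&
W_d&:=\sum_{I,A,m}\ \sum_{z\in Z(I,A,m)}2^{\iota(z\mid I)-(c-1)\ell}.
\end{aligned}$$
In each sum, $I$ and $I'$ range over sets of at most $\kappa$ features of $Q$, while $z$ and $j$ range over features and jumps of $Q$.

Let $\Lambda_1:=(\Lambda+1)^\kappa$, so that the sum of $\mu[I]$ over all sets $I$ of at most $\kappa$ features is at most $\Lambda_1$. Taking expectations for $\mu$ multiplies each term by the probability that $Q$ has the features appearing in it. After cancellation, with $I$ now ranging over sets for which $\mu[I]>0$, we obtain
$$\begin{aligned}
EW_a&\le\sum_{I\subset I'}\mu[I']\sum_z\frac{\mu[I\cup\{z\}]}{\mu[I]}\le2^\kappa\Lambda_1\Lambda,\\
EW_b&\le\Bigl(1+\sum_j2^{-m(j)}\Bigr)^\kappa\le(1+N^2H)^\kappa,\\
EW_c&\le N^2\sum_{I,\sigma}\mu[I\cup\{\sigma\}]\le N^2\Lambda_1\Lambda,\\
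EW_d&\le\sum_{I,A,m}\mu[I]\,|Z(I,A,m)|\,2^{-(c-1)\ell}\le2^N(H+1)\Lambda_1,
\end{aligned}$$
where the last line uses (3.2).

All four bounds are polynomial in $H$. So for a suitable $C$, some $Q$ satisfies $W_a+W_b+W_c+W_d\le2^s$. Every individual term is then at most $2^s$, which gives (a), (b) and (c). If the conclusion of (d) fails, then $z\in Z(I,A,m)$, so $\iota(z\mid I)\le(c-1)\ell+s\le c\ell$ for large $H$. □

PROOF OF THEOREM 3.1. Fix $Q$ as in Lemma 3.2. All the features named below are features of $Q$. Note that $s=o(\ell)$ and $\ell=o(H)$. Call a set of jumps a *forest*, or a *spanning tree*, if its edges are distinct as unordered pairs and form a forest, or a spanning tree, on $S$.

It is enough to find a spanning tree $T$ of jumps such that
$$\iota(\sigma(j)\mid I)>\log_2N\qquad\text{whenever }I\subset T\text{ and }j\in T\setminus I.\tag{3.3}$$
For then, given $[I]$, each of the at most $D$ sites $\sigma(j)$, $j\in T\setminus I$, has conditional probability less than $1/N$. So some $Q'$ has all the jumps in $I$ and none of these sites. If $j\in T$ has edge $e$ and site $(i,i')$, let $y_e:=y_i$ and $y_e':=y_{i'}$. Then $\mathbf g_{Q'}$ has the increments required for $I$.

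Suppose, then, that (3.3) fails for every spanning tree $T$. For large $H$ we have $\log_2N\le s$. So by (c) and then (a),
$$\text{every spanning tree }T\text{ contains a jump }j\text{ with }\iota(T)\le\iota(T\setminus\{j\})+3s.\tag{3.4}$$

For $t=1,\dots,DB$ we will construct a jump $j_t$ of level $m_t\ge1$, a set $A_t\subset S$ and a forest $I_t$ of at most $D-1$ jumps. Write $U_t:=\{j_1,\dots,j_t\}$ and $U_0:=I_0:=\varnothing$. Let $z_t$ be the mark of $Q$ at $(A_t,m_t-1)$. The following will hold:

(i) $j_t$ crosses $A_t$, no member of $I_{t-1}$ crosses $A_t$, and $I_t\subset I_{t-1}\cup\{j_t\}$;

(ii) $\iota(j_t\mid U_{t-1})>\ell$;

(iii) $\iota(z_t\mid U_{t-1})\le c\ell$;

(iv) $\iota(U_t)\le\iota(I_t)+4ts$;

(v) $m_t\le B\ell$.

When these hold up to $t$, (b), (iv) and (v) give, for large $H$,
$$\iota(U_t)\le\sum_{j\in I_t}m(j)+(4t+1)s\le DB\ell.\tag{3.5}$$
This is also true for $t=0$. But (ii) implies $\iota(U_t)>t\ell$, which contradicts (3.5) at $t=DB$. So it remains only to carry out the construction.

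Suppose it has been done up to $t-1$. The forest $I_{t-1}$ does not connect $S$. Let $A_t$ be one of its components, where an isolated point counts as a component. By (e) and (3.5), the mark $z$ of $Q$ at $(A_t,H)$ satisfies
$$\iota(z\mid U_{t-1})\ge H-s-DB\ell>c\ell.$$
Let $m_t$ be the least level at which the mark $z$ of $Q$ for $A_t$ has $\iota(z\mid U_{t-1})>c\ell$. By (d) there is a jump $j_t$ of level $m_t$ which crosses $A_t$ and satisfies (ii). In particular $m_t\ge1$ and $j_t\notin U_{t-1}$. Minimality of $m_t$ gives (iii).

The set $T:=I_{t-1}\cup\{j_t\}$ is a forest. Since $I_{t-1}\subset U_{t-1}$, (a) gives
$$\iota(U_t)=\iota(U_{t-1})+\iota(j_t\mid U_{t-1})\le\iota(I_{t-1})+4(t-1)s+\iota(j_t\mid I_{t-1})+s=\iota(T)+(4t-3)s.$$
If $T$ is not a spanning tree let $I_t:=T$. Otherwise obtain $I_t$ by removing from $T$ the jump given by (3.4). In either case (i) and (iv) hold.

To prove (v), let $R:=\{i\le t:j_i\in T\}$, so that $t\in R$ and $|R|\le D$. A jump once removed never returns. So if $i<k$ are in $R$, then $j_i\in I_{k-1}$, and $j_i$ does not cross $A_k$. But $j_i$ does cross $A_i$. Thus the increments of the functions $1_{A_k}$, $k\in R$, along the edges of the $j_i$, $i\in R$, form a triangular matrix with nonzero diagonal. It follows that these functions and the constant 1 are linearly independent, and (e) applies to the marks $z_i$, $i\in R$.

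Adjoin these marks to $U_{t-1}$ one at a time. Since $U_{i-1}\subset U_{t-1}$, (iii) and (a) show that each increases $\iota$ by at most $c\ell+s$. The sets involved have at most $\kappa$ members. Using (3.5) for $t-1$, we get
$$\begin{aligned}
\sum_{i\in R}(m_i-1)-s&\le\iota(\{z_i:i\in R\})\le\iota(U_{t-1})+D(c\ell+s)\\
&\le\sum_{i\in R\setminus\{t\}}m_i+(4t+1)s+D(c\ell+s).
\end{aligned}$$
The earlier levels cancel, leaving $m_t\le Dc\ell+D+(4t+D+2)s$. Since $t\le DB$, this is at most $B\ell$ for large $H$. □

**4. Quadratic variation.** We can now prove (1.1) in a stronger form.

THEOREM 4.1. *Let $\mathscr F$ be a dominated uniform Donsker class on $X$, with $\Gamma$ as in Section 2. There is a nondecreasing function $\eta\le48\pi\Gamma^2$ on $]0,\infty[$, with $\eta(0+)=0$, such that every nonempty finite subset of $X$ has an enumeration $x_0,\dots,x_n$ for which*
$$\sum_{i=1}^n\min\bigl(|f(x_i)-f(x_{i-1})|,u\bigr)^2\le\eta(u)\qquad\text{for all }f\in\mathscr F\text{ and }u>0.\tag{4.1}$$
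*In particular (1.1) holds with $C=48\pi\Gamma^2$. The same conclusions hold for any class induced by $\mathscr F$.*

PROOF. Let $Y\subset X$ be finite and nonempty. For an edge $e$ joining two points of $Y$, let $\Delta_ef$ be the absolute increment of $f$ along $e$. We first find a spanning tree of $Y$ such that
$$\sum_{e:\ \Delta_ef\le u}(\Delta_ef)^2\le\theta(u)\qquad\text{for all }f\in\mathscr F\text{ and }u>0.\tag{4.2}$$
There are only finitely many trees on $Y$. If each failed for some $f$, they would all fail on one finite subclass. So it is enough to treat finitely many functions $f_1,\dots,f_r$.

Apply Theorem 3.1 with $S:=\mathbf f(Y)$. Choose one point of $Y$ over each point of $S$, transfer the tree to the chosen points, and join each other point of $Y$ to the chosen point with the same image. The added edges have zero increments. For each $k$ and $u$, apply Lemma 2.1 to the $k$th coordinates of the functions $\mathbf g$, using only the original edges with $\Delta_ef_k\le u$. This gives (4.2).

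By (4.2), $\sum_e(\Delta_ef)^2\le8\pi\Gamma^2$, so at most $8\pi\Gamma^2/u$ edges have $\Delta_ef>u^{1/2}$. Hence
$$\sum_e\min(\Delta_ef,u)^2\le\eta_0(u):=\min\bigl(8\pi\Gamma^2,\ \theta(u^{1/2})+8\pi\Gamma^2u\bigr).$$
Enumerate $Y$ as in Lemma 2.4. Since $t\mapsto\min(t,u)$ is nondecreasing and subadditive, each term in (4.1) is at most 3 times the sum of $\min(\Delta_ef,u)^2$ over the corresponding path. Each edge is used at most twice, so we can take $\eta:=6\eta_0$. Letting $u\to\infty$ gives (1.1).

For a class induced by way of $\varphi$, enumerate $\varphi(Y)$ and list the points of $Y$ with a common image consecutively. □

COROLLARY 4.2. *If $\mathscr F$ is dominated, every set $Y$ of $n\ge2$ points of $X$ has a linear order for which $v(f,2)^{1/2}\le25\,\Gamma\lceil\log_2n\rceil$ on $Y$, for all $f\in\mathscr F$.*

PROOF. Let $Y_0:=Y$. Enumerate $Y_k$ as in Theorem 4.1 and group its points in consecutive pairs, leaving at most one single point. Map each point to the first member of its group, and let $Y_{k+1}$ be the image. After $\lceil\log_2n\rceil$ steps one point remains.

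Let $\pi_k\colon Y\to Y_k$ be the composite map, with $\pi_0$ the identity. The partitions of $Y$ into fibers of the $\pi_k$ are nested, so we can order $Y$ to make all these fibers intervals. The function $f\circ\pi_k-f\circ\pi_{k+1}$ is constant on each fiber of $\pi_k$, and the squares of these constants sum to at most $48\pi\Gamma^2$. So its 2-variation is at most $192\pi\Gamma^2\le(25\Gamma)^2$. Sum over $k$, using the fact that $v(\cdot,2)^{1/2}$ is a seminorm which vanishes on constants. □

For $\mathscr F_{p,M}$, (4.1) holds in the natural order with $Mu^{2-p}$ on the right. In general nothing can be said about how fast $\eta$ tends to 0.

PROPOSITION 4.3. *Given any nonnegative function $\eta$ with $\eta(0+)=0$, there is a dominated class on $\mathbb R$ for which the conclusion (4.1) fails when $\eta$ is replaced by any constant multiple of itself. In particular, there is a dominated class for which (1.1) fails with every exponent $p<2$ in place of 2.*

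PROOF. Choose $0<a_k\le2^{-k-1}$ with $k\eta(a_k)<4^{-k}/2$, and let $n_k:=\lfloor4^{-k}a_k^{-2}\rfloor$. Then $k\eta(a_k)<n_ka_k^2\le4^{-k}$. Let $\mathscr G_k$ consist of the functions $a_k1_U$, where $U$ is a union of at most $n_k$ intervals, and let $\mathscr G:=\bigcup_k\mathscr G_k$.

The sets $U$ form a class of VC dimension $2n_k$. So $\mathscr G_k$ is a Donsker class for every law, and the empirical processes $\nu_n$ satisfy
$$\sup_nE\sup_{g\in\mathscr G_k}|\nu_n(g)|\le Ca_kn_k^{1/2}\le C2^{-k}$$
for an absolute constant $C$ [van der Vaart and Wellner (1996), Theorems 2.6.7 and 2.14.1]. These bounds are summable, $a_k\to0$, and finite unions of the $\mathscr G_k$ are Donsker classes. So $\mathscr G$ is totally bounded in $L^2$ and satisfies the asymptotic equicontinuity condition, and it is a Donsker class.

Let $\lambda$ be the standard normal law. Every law on $\mathbb R$ is its image under a nondecreasing map of $\mathbb R$ into $\mathbb R$, and composition with such a map takes $\mathscr G$ into itself. So $\mathscr G$ is dominated.

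For any enumeration of $n_k+1$ points, some member of $\mathscr G_k$ alternates between 0 and $a_k$ along it. With $u=a_k$, the sum in (4.1) is then $n_ka_k^2>k\eta(a_k)$. For the last statement take $\eta(u):=1/\log(e+1/u)$. A bound on sums of $p$th powers would bound the sum in (4.1) by a multiple of $u^{2-p}$, which is $o(\eta(u))$ as $u\downarrow0$. □

Even a finite class can fail to be induced by a dominated one. The dividing line is at box dimension 2.

COROLLARY 4.4. *Let $f_1,\dots,f_r$ be bounded measurable functions on $X$. Let $N(\varepsilon)$ be the largest number of points in the range $R$ of $\mathbf f=(f_1,\dots,f_r)$ at mutual distances at least $\varepsilon$ for the maximum norm.*

(a) *If $\{f_1,\dots,f_r\}$ is induced by a dominated class, then $\varepsilon^2N(\varepsilon)\to0$ as $\varepsilon\downarrow0$.*

(b) *If $N(\varepsilon)=O(\varepsilon^{-q})$ and $0<q<p<2$, then $\{f_1,\dots,f_r\}$ is induced by $\mathscr F_{p,M}$ for some $M$.*

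PROOF. (a) Apply (4.1) with $u=\varepsilon$ to preimages of the $N(\varepsilon)$ points. Each step changes some $f_k$ by at least $\varepsilon$, so $(N(\varepsilon)-1)\varepsilon^2\le r\eta(\varepsilon)$.

(b) We can assume $R\subset[0,1[^r$. The number $N_k$ of dyadic cubes of side $2^{-k}$ meeting $R$ is $O(2^{kq})$. Let $d_k(x)\in\{0,\dots,2^r-1\}$ encode the $k$th binary digits of the coordinates of $x$, and put $\psi(x):=\sum_{k\ge1}d_k(x)(2^r+1)^{-k}$. Then $\psi$ is Borel and one to one, and each dyadic cube is an interval for the order which $\psi$ defines.

In an increasing sequence in $R$, at most $N_{k+1}$ consecutive pairs have a smallest common dyadic cube of side $2^{-k}$. So each coordinate of $\psi^{-1}$ has $p$-variation at most $\sum_{k\ge0}N_{k+1}2^{-kp}<\infty$ on $\psi(R)$. Extend it to other points of $\mathbb R$ by its limit along the part of $\psi(R)$ to the left or, where that part is empty, along the part to the right. This does not increase the $p$-variation. Take $\varphi:=\psi\circ\mathbf f$. □

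By (a), no dominated class contains both coordinate functions on the unit square.

**5. Classes of sets.** In a linearly ordered set, an *interval* is a subset which contains all points between any two of its members. For sets, the enumerations of Theorem 4.1 can be combined into one order.

THEOREM 5.1. *Let $(X,\mathscr A)$ be a measurable space and $\mathscr C\subset\mathscr A$. Consider the following statements.*

(a) *$\mathscr C$ is induced by a dominated uniform Donsker class.*

(b) *For some $k<\infty$ and some linear order of $X$, each set in $\mathscr C$ is a union of at most $k$ intervals.*

(c) *For some $k<\infty$ and some measurable $\varphi\colon X\to[0,1]$, each set in $\mathscr C$ is the inverse image under $\varphi$ of a union of at most $k$ intervals.*

(d) *$\mathscr C$ is induced by $\mathscr F_{1,M}$ for some $M<\infty$.*

*Then* (c) $\Rightarrow$ (d) $\Rightarrow$ (a) $\Rightarrow$ (b). *If $\mathscr C$ is countable, all four are equivalent.*

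PROOF. The indicator of a union of $k$ intervals has total variation at most $2k$, so (c) implies (d). By Dudley (1992), Theorem 2.2, (d) implies (a).

Assume (a). By Theorem 4.1 there is a $k$ such that each finite $Y\subset X$ has an order along which every $1_C$, $C\in\mathscr C$, changes value at most $k$ times. The linear orders of $X$ form a compact subset of $\{0,1\}^{X\times X}$. Those whose restriction to $Y$ has the stated property form a nonempty closed set $O_Y$. Deleting points cannot increase the number of changes, so $O_{Y'}\subset O_Y$ for $Y\subset Y'$. Hence some order lies in every $O_Y$. For this order each $C$ is a union of at most $k+1$ intervals, which proves (b).

Finally assume (b), with $\mathscr C=\{C_1,C_2,\dots\}$. The order need not be measurable, so some care is needed. Each interval is a difference of two nested initial segments. Let $E_1,E_2,\dots$ be the initial segments used for all the $C_j$, and define
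$$t(x):=\sum_i2^{-i}1\{x\notin E_i\},\qquad \alpha_i:=\sum_{h:\ E_h\subsetneq E_i}2^{-h}.$$
The $E_i$ are linearly ordered by inclusion. So $t\le\alpha_i$ on $E_i$, and $t\ge\alpha_i+2^{-i}$ off $E_i$. Thus $E_i=\{t<\alpha_i+2^{-i-1}\}$, and the number $\alpha_i+2^{-i-1}$ is outside the closure $K\subset[0,1]$ of $t(X)$. It follows that $C_j=t^{-1}(U_j)$, where $U_j$ is a union of at most $k$ intervals with endpoints outside $K$.

The map $\beta:=(1_{U_j})_{j\ge1}$ from $K$ into $\{0,1\}^{\mathbb N}$ is therefore continuous. Also, $\chi:=\beta\circ t=(1_{C_j})_{j\ge1}$ is measurable. For $v\in\beta(K)$ let $\zeta(v):=\min\beta^{-1}(\{v\})$. Each set $\{\zeta\le a\}=\beta(K\cap[0,a])$ is compact, so $\zeta$ is Borel. Then $\varphi:=\zeta\circ\chi$ is measurable and $\beta\circ\varphi=\chi$. In other words $C_j=\varphi^{-1}(U_j)$ for all $j$, which proves (c). □

COROLLARY 5.2. *None of the following is induced by a dominated uniform Donsker class: the lower left quadrants in $\mathbb R^2$, the half-planes, the rectangles, the disks, or the class of VC dimension 1 in Proposition 1.1(b).*

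PROOF. On any finite grid, the traces of each of the four planar classes include those of the half-planes in Proposition 1.1(a). So the proof of Proposition 1.1 shows that (b) of Theorem 5.1 fails in all five cases. □
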